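\documentclass[10pt]{article}
\usepackage[total={6in,9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\def\A{\mathbf{A}}
\def\D{\mathbf{D}}
\def\I{\mathbf{I}}
\def\K{\mathbf{K}}
\def\W{\mathbf{W}}
\def\Lm{\mathbf{L}}
\def\G{\boldsymbol{\Gamma}}
\def\b{\boldsymbol{b}}
\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}
\def\vv{\boldsymbol{v}}
\def\ff{\boldsymbol{f}}
\def\bet{\boldsymbol{\beta}}
\def\del{\boldsymbol{\delta}}
\def\one{\mathbf{1}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\ee{\mathrm{e}}
\def\eps{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\fix}{fix}

\begin{document}

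\title{On the Sensitivity of PnP Regularization to the Denoiser:\\ A Cube-Root Law for Inpainting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plug-and-Play (PnP) reconstruction with a kernel denoiser minimizes a strongly convex function, so each denoiser determines a unique image. We ask how far this image can move when the kernel weights are perturbed. The strong convexity index can be arbitrarily small, but we show that inpainting is stable regardless of its value. If each weight has a relative error of at most $\eps$, then no pixel of an $n$-pixel reconstruction moves by more than $(n^{1/3}+3)\eps/2$. This holds for every mask, every kernel denoiser, all data in $[0,1]$, and all step sizes up to $1$, and with a larger constant for all step sizes below $2$. The order $n^{1/3}$ is attained by nonlocal means. More generally, the displacement is controlled by the $\ell^3$ norm of the $2n$ largest relative errors, and this norm is optimal for every error profile. The proof rests on a dimension-free inequality for resistor networks.
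\end{abstract}

\section{Introduction}

The Plug-and-Play (PnP) method regularizes an inverse problem by calling a denoiser inside a proximal algorithm \cite{sreehari}. Its theory is most complete for kernel denoisers such as nonlocal means (NLM) \cite{buades}. These have the form $\W=\D^{-1}\K$, where $\K$ is a symmetric matrix of pixel affinities and $\D$ holds its row sums. Such a denoiser is the proximal operator of a convex function $\phi_\W$ in a suitable inner product \cite{gavaskar}, and PnP solves
\begin{equation}
\label{eq:recon}
\min_{\x\in\mathbb{R}^n}\ \frac12\|\A\x-\b\|_2^2+\lambda\,\phi_\W(\x).
\end{equation}
Sinha and Chaudhury \cite{sc} proved that \eqref{eq:recon} is strongly convex for inpainting, deblurring, and superresolution. The reconstruction $\x^*(\K)$ is therefore unique, and it does not depend on the initialization.

It does depend on $\K$, which is computed from a guide image. The guide is typically a rough first reconstruction or the output of a few warm-up iterations \cite{linear,ssd}. This raises the question studied here: \emph{how much can $\x^*(\K)$ change when the weights in $\K$ change by small relative amounts?} The usual perturbation argument gives a bound that blows up as the strong convexity index $\mu$ tends to zero. This index is hard to compute \cite{sc}, and for NLM with bandwidth $h$ it can be exponentially small in $1/h^2$. For inpainting, the perturbation theory of Markov chains \cite{ocinneide,thiede} avoids $\mu$, but at the cost of a factor $n$.

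\textbf{Contributions}. We determine the worst-case sensitivity of PnP inpainting up to a constant factor. Relative errors of size $\eps$ move each pixel by $O(\eps n^{1/3})$, uniformly over masks and denoisers. When the errors are measured in $\ell^3$, the bound is also independent of $n$ (Thm.~\ref{thm:main}). The cube root is attained by NLM with a $3\times3$ window (Thm.~\ref{thm:nlm}), and our bound has the right order for every profile of small errors (Thm.~\ref{thm:profile}). The main tool may be of independent interest. In any resistor network with boundary voltages in $[0,1]$, the gradient of a node voltage with respect to the log-conductances has $\ell^{3/2}$ norm at most $16^{-1/3}$ (Thm.~\ref{thm:network}).

\textbf{Organization}. Sec.~\ref{sec:back} reduces \eqref{eq:recon} to a linear system. The network inequality is proved in Sec.~\ref{sec:net} and applied to PnP in Sec.~\ref{sec:stab}. Sec.~\ref{sec:sharp} contains the lower bounds, along with two examples that mark the limits of the result. The longer proofs for Secs.~\ref{sec:stab} and \ref{sec:sharp} are in the Appendix.

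\textbf{Notations}. The all-ones vector is $\one$, the null space of $\A$ is $\mathcal{N}(\A)$, and the fixed points of $\W$ form the space $\fix(\W)$. We write $\|\cdot\|_p$ for the $\ell^p$ norm. For a nonnegative array $\del$, we write $\delta_{(1)}\geqslant\delta_{(2)}\geqslant\cdots$ for its sorted entries, padded with zeros, and set
\[
\|\del\|_{3,m}=\big(\delta_{(1)}^3+\cdots+\delta_{(m)}^3\big)^{1/3}.
\]
A dot denotes the derivative along a path of kernels.

\section{Background}
\label{sec:back}

In inpainting, a nonempty set $\Omega$ of pixels (the mask) is observed. The matrix $\A$ is diagonal, with $\A_{ii}=1$ on $\Omega$ and $\A_{ii}=0$ elsewhere. We assume that $\b\in[0,1]^n$. This is only a normalization, since the reconstruction is linear in $\b$ and reproduces constant images.

\begin{definition}
We denote by $\cK_n$ the set of $n\times n$ matrices $\K$ that are symmetric, positive semidefinite, entrywise nonnegative, and irreducible, with row sums $d_i\geqslant1$. For such a matrix, we put $\D=\diag(d_1,\dots,d_n)$, $\W=\D^{-1}\K$, and $\Lm=\D-\K$.
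\end{definition}

The set $\cK_n$ is convex. It contains symmetric denoisers such as DSG-NLM \cite{sreehari}, for which $\K=\W$ and $\D=\I$. It also contains the NLM kernels \cite[Sec.~II-A]{linear}
\begin{equation}
\label{eq:nlm}
K_{ij}(\z)=\mathrm{Hat}(i-j)\,\exp\Big(-\frac{\|P_i\z-P_j\z\|_2^2}{q\,h^2}\Big).
\end{equation}
Here $\z$ is the guide, $P_i$ extracts the patch of $q$ pixels around $i$ (with periodic extension), and $\mathrm{Hat}$ is the separable hat function on the search window, with $\mathrm{Hat}(0)=1$. We use the following result from \cite[Prop.~3.1 and Thm.~3.3]{sc}.

\begin{theorem}
\label{thm:sc}
Let $\K$ be symmetric, positive semidefinite, and nonnegative, with positive diagonal, and let $\W_s=\D^{-1/2}\K\D^{-1/2}$. For $\vv=\D^{1/2}\x$, define $\phi_\W(\x)=\frac12\vv^\top\W_s^\dagger(\I-\W_s)\vv$ if $\vv$ is in the range of $\W_s$, and $\phi_\W(\x)=+\infty$ otherwise. Then $\W$ is the proximal operator of $\phi_\W$ for the inner product $\x^\top\D\y$. For any $\A$ and any $\lambda>0$, problem \eqref{eq:recon} is strongly convex if and only if $\mathcal{N}(\A)\cap\fix(\W)=\{\mathbf{0}\}$.
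\end{theorem}

For $\K\in\cK_n$, the space $\fix(\W)$ is spanned by $\one$, so the condition holds for inpainting. The minimizer $\x^*(\K)$ is the fixed point of (scaled) PnP-ISTA with step size $1/\lambda$. The pseudoinverse in $\phi_\W$ is not continuous in $\K$, and we avoid it by working with the input to the denoiser.

\begin{proposition}
\label{prop:system}
If \eqref{eq:recon} is strongly convex, then the system
\begin{equation}
\label{eq:system}
\big(\lambda\Lm+\A^\top\!\A\W\big)\,\y=\A^\top\b
\end{equation}
is nonsingular, and $\x^*(\K)=\W\y$.
\end{proposition}

\begin{proof}
Since $\W$ is the proximal operator of $\phi_\W$, a point $\x$ solves \eqref{eq:recon} if and only if
\begin{equation}
\label{eq:fixed}
\x=\W\y,\qquad\text{where}\quad \y=\x-\lambda^{-1}\D^{-1}\A^\top(\A\x-\b).
\end{equation}
Eliminating $\x$ gives \eqref{eq:system}. Conversely, if $\y$ solves \eqref{eq:system}, then $\y$ and $\x=\W\y$ satisfy \eqref{eq:fixed}. Thus $\x$ is the unique minimizer, and it determines $\y$.
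\end{proof}

In particular, $\x^*(\K)$ is smooth in $\K$. We measure perturbations as follows.

\begin{definition}
The relative error between $\K,\K'\in\cK_n$ is the array $\del=(\delta_{ij})_{i\leqslant j}$ given by
\[
\delta_{ij}=\frac{|K_{ij}-K'_{ij}|}{\min(K_{ij},K'_{ij})}\in[0,\infty],
\]
with the convention $0/0=0$.
\end{definition}

\section{Sensitivity of Resistor Networks}
\label{sec:net}

A \emph{network} consists of a finite set of nodes, split into an interior $V$ and a boundary $B$, and of conductances $c_{ij}=c_{ji}\geqslant0$ for $i\neq j$; see \cite{lp}. Its edges are the pairs $e=\{i,j\}$ with $c_e=c_{ij}>0$. Its Laplacian is $(\cL v)_i=\sum_jc_{ij}(v_i-v_j)$, and $v$ is \emph{harmonic} if $\cL v=0$ on $V$.

Fix $k\in V$. Throughout this section, $u$ and $g$ are functions on the nodes such that $0\leqslant u\leqslant1$, $g\geqslant0$, $g=0$ on $B$, and
\begin{equation}
\label{eq:ug}
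(\cL u)_i=0,\qquad(\cL g)_i=\begin{cases}1,&i=k,\\0,&i\neq k,\end{cases}\qquad\text{for all }i\in V.
\end{equation}
Thus $u$ is a voltage, and $g$ is the Green function with pole $k$. The network need not be connected. For an edge $e=\{i,j\}$, let
\[
I_e=c_e\,|g_i-g_j|,\qquad U_e=|u_i-u_j|.
\]
In a connected network with fixed boundary voltages, the classical adjoint formula \cite{director} gives $|\partial u_k/\partial\log c_e|=I_eU_e$.

\subsection{A dimension-free inequality}

\begin{theorem}
\label{thm:network}
In every network,
\begin{equation}
\label{eq:two}
\sum_eI_eU_e^2\leqslant u_k(1-u_k)\qquad\text{and}\qquad\sum_eI_e^2U_e\leqslant u_k(1-u_k).
\end{equation}
Consequently,
\begin{equation}
\label{eq:32}
\sum_e(I_eU_e)^{3/2}\leqslant u_k(1-u_k)\leqslant\frac14.
\end{equation}
\end{theorem}

Equality holds throughout when $k$ is joined by two equal resistors to boundary nodes at voltages $0$ and $1$. The first inequality in \eqref{eq:two} comes from the standard variance identity for harmonic functions. The second is the new ingredient. To prove it, we sweep through the level sets of $g$ and follow a functional of pairs of edges, a device reminiscent of Glimm's interaction potential \cite{glimm}.

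\begin{proof}
The Cauchy--Schwarz inequality derives \eqref{eq:32} from \eqref{eq:two}, so we prove \eqref{eq:two}.

Let $w=u(1-u)\geqslant0$. As $u$ is harmonic, $(\cL w)_i=\sum_jc_{ij}(u_i-u_j)^2$ for $i\in V$. On $B$ we have $g=0$ and $\cL g\leqslant0$. The symmetry of $\cL$ then gives
\[
\sum_eI_eU_e^2\leqslant\sum_{e=\{i,j\}}c_e(g_i+g_j)U_e^2=\sum_ig_i(\cL w)_i=\sum_iw_i(\cL g)_i\leqslant w_k.
\]
This is the first inequality. The second takes three steps.

\emph{Step 1: a moving probability measure.} Orient each edge with $I_e>0$ as $e=(i,j)$, where $g_i>g_j$. Suppose $t>0$ is not a value of $g$. Let $S_t=\{i:g_i>t\}\subset V$, and let $E_t$ be the set of edges leaving $S_t$. Summing $\cL g$ over $S_t$ shows that $\sum_{e\in E_t}I_e$ equals $1$ if $t<g_k$ and $0$ if $t>g_k$. Hence every oriented edge $(i,j)$ has $g_i\leqslant g_k$. Also $g_k>0$, because $(\cL g)_k=1$. For $e=(i,j)$, define
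\[
p_e(t)=u_i+(u_j-u_i)\,\frac{g_i-t}{g_i-g_j},\qquad J_e=c_e(u_j-u_i)=-I_e\,p_e'(t).
\]
For $0<t<g_k$, let $\nu_t$ be the probability measure on $[0,1]$ that puts mass $I_e$ at $p_e(t)$ for each $e\in E_t$.

At an interior node $i\neq k$, the incoming and outgoing edges carry the same total mass, by \eqref{eq:ug}. All of them have position $u_i$ at $t=g_i$. Hence $\nu_t$ extends to a weakly continuous family on $[0,g_k]$. A node $i\neq k$ with $g_i=g_k$ has no incoming edge, and therefore no outgoing edge. So $\nu_{g_k}$ is the point mass at $u_k$.

\emph{Step 2: the measure spreads as $t$ decreases.} We claim that, for every nondecreasing $\psi:\mathbb{R}\to\mathbb{R}$,
\begin{equation}
\label{eq:flux}
\sum_{e\in E_t}J_e\,\psi\big(p_e(t)\big)\geqslant0.
\end{equation}
Since $\cL u=0$ on $S_t$,
\[
0=\sum_{i\in S_t}\psi(u_i)(\cL u)_i=\sum_{\{i,j\}\subset S_t}c_{ij}(u_i-u_j)\big(\psi(u_i)-\psi(u_j)\big)-\sum_{e=(i,j)\in E_t}J_e\,\psi(u_i).
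\]
The first sum on the right is nonnegative, and hence so is the second. Moreover, $p_e(t)-u_i$ has the sign of $J_e$, so $J_e\psi(p_e(t))\geqslant J_e\psi(u_i)$. This proves \eqref{eq:flux}. Taking $\psi=\pm1$ gives $\sum_{e\in E_t}J_e=0$. Thus the mean of $\nu_t$ is constant and equals $u_k$.

\emph{Step 3: the mean difference.} Consider the Gini mean difference of $\nu_t$,
\[
\Phi(t)=\sum_{e,f\in E_t}I_eI_f\,|p_e(t)-p_f(t)|.
\]
By Step 1, it extends to a continuous, piecewise affine function on $[0,g_k]$, with $\Phi(g_k)=0$. For $a,a'\in[0,1]$ we have $|a-a'|\leqslant a+a'-2aa'$. Hence $\Phi(0)\leqslant2u_k(1-u_k)$.

Exclude the values of $g$, and also the finitely many $t$ at which two different affine functions $p_e,p_f$ meet. For the remaining $t$, with $\sgn0=0$,
\[
-\Phi'(t)=2\sum_{f\in E_t}I_f\sum_{e\in E_t}J_e\,\sgn\big(p_e(t)-p_f(t)\big).
\]
Fix $f\in E_t$. If $p_e(t)=p_f(t)$, then $p_e'=p_f'$, so $J_e$ and $J_f$ have the same sign. Apply \eqref{eq:flux} to the function $\psi$ that equals $-1$ to the left of $p_f(t)$, $+1$ to its right, and $-\sgn J_f$ at $p_f(t)$. This gives
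\[
\sum_{e\in E_t}J_e\,\sgn\big(p_e(t)-p_f(t)\big)\geqslant\sum_{e\in E_t:\ p_e(t)=p_f(t)}|J_e|\geqslant|J_f|.
\]
Therefore $-\Phi'(t)\geqslant2\sum_{f\in E_t}I_f|J_f|$. An edge $f=(i,j)$ belongs to $E_t$ on an interval of length $g_i-g_j$, and $|J_f|(g_i-g_j)=I_fU_f$. Integrating over $(0,g_k)$ yields
\[
2\sum_fI_f^2U_f\leqslant\Phi(0)\leqslant2u_k(1-u_k).\qedhere
\]
\end{proof}

\subsection{From edges to nodes}

By H\"older's inequality, \eqref{eq:32} bounds $\sum_eI_eU_e$ by the cube root of the number of edges. For a dense network, this is of order $|V|^{2/3}$. The next lemma shows that only $2|V|$ edges need to be counted.

\begin{lemma}
\label{lem:lp}
For any nonnegative numbers $\del=(\delta_e)$,
\[
\sum_e\delta_eI_eU_e\leqslant16^{-1/3}\,\|\del\|_{3,2|V|}.
\]
\end{lemma}

\begin{proof}
Keep $u$ and $g$ fixed, and regard the conductances $c_e\geqslant0$ as variables. Then \eqref{eq:ug} is a system of $2|V|$ linear equations in these variables, and $\sum_e\delta_eI_eU_e$ is a linear objective. Thm.~\ref{thm:network} applies to every feasible point, so the objective is bounded. Its maximum is therefore attained at a basic feasible solution, whose support $F$ has at most $2|V|$ elements. At that solution, H\"older's inequality and \eqref{eq:32} bound the objective by $(\sum_{e\in F}\delta_e^3)^{1/3}\,(1/4)^{2/3}$.
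\end{proof}

\section{Stability Analysis}
\label{sec:stab}

We return to PnP and assume that $\lambda>1/2$. This corresponds to step sizes in $(0,2)$, the range in which scaled PnP-ISTA is known to be contractive \cite{linear}. Put
\[
C_\lambda=1\quad(\lambda\geqslant1),\qquad\qquad C_\lambda=\frac{\lambda}{(2\lambda-1)^2}\quad(1/2<\lambda<1).
\]

\begin{theorem}
\label{thm:main}
Consider inpainting with any nonempty mask, any $\b\in[0,1]^n$, and $\lambda>1/2$. If $\K,\K'\in\cK_n$ have relative error $\del$, then
\begin{equation}
\label{eq:main}
\|\x^*(\K)-\x^*(\K')\|_\infty\leqslant C_\lambda\Big(16^{-1/3}\,\|\del\|_{3,2n}+\frac32\,\|\del\|_\infty\Big).
\end{equation}
In particular,
\begin{equation}
\label{eq:main2}
\|\x^*(\K)-\x^*(\K')\|_\infty\leqslant C_\lambda\,\min\Big\{\,2\|\del\|_3,\ \ \frac{n^{1/3}+3}{2}\,\|\del\|_\infty\Big\}.
\end{equation}
\end{theorem}

For a $512\times512$ image and $\lambda\geqslant1$, the factor multiplying $\|\del\|_\infty$ is $33.5$, however small $\mu$ may be. The proof (Sec.~\ref{app:main}) identifies the solution of \eqref{eq:system} with a voltage and applies Lemma~\ref{lem:lp}. It establishes a differential statement: along any smooth path in $\cK_n$ with $|\dot K_{ij}|\leqslant\delta_{ij}K_{ij}$, the right side of \eqref{eq:main} bounds $\|\dot\x^*\|_\infty$. This has the following consequence for the guide.

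\begin{corollary}
Let $\K(\z)$ be the NLM kernel \eqref{eq:nlm} with a search window of $r$ pixels. In the setting of Thm.~\ref{thm:main}, any two guides $\z,\z'\in[0,1]^n$ satisfy
\[
\|\x^*(\K(\z))-\x^*(\K(\z'))\|_\infty\leqslant\frac{C_\lambda}{h^2}\,\min\Big\{\,7r^{1/3}\|\z-\z'\|_3,\ \ 2(n^{1/3}+3)\|\z-\z'\|_\infty\Big\}.
\]
\end{corollary}

\begin{proof}
Let $m_i$ be the average of $|\z-\z'|$ over the patch at $i$. Along the segment from $\z$ to $\z'$, we may take $\delta_{ij}=2(m_i+m_j)/h^2$ if $i\neq j$ and $\mathrm{Hat}(i-j)>0$, and $\delta_{ij}=0$ otherwise. Thus $\|\del\|_\infty\leqslant4h^{-2}\|\z-\z'\|_\infty$. Jensen's inequality gives $\sum_im_i^3\leqslant\|\z-\z'\|_3^3$, and $(m_i+m_j)^3\leqslant4(m_i^3+m_j^3)$. Hence $\|\del\|_3^3\leqslant32\,r\,h^{-6}\|\z-\z'\|_3^3$. Integrating the differential form of \eqref{eq:main2} gives the result.
\end{proof}

Earlier stability results for PnP concern perturbations of the data under a contractive denoiser \cite{ebner}, or the convergence of the iterates under a mismatched denoiser \cite{xu}. For kernel denoisers, the contraction factors in \cite{linear} lead to perturbation bounds, but these degrade with the spectral gap of $\W$.

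The closest results come from Markov chains. O'Cinneide \cite{ocinneide} showed that relative errors $\eps$ in an $n$-state chain change its stationary distribution by a factor of at most $(1+\eps)^n$, with no condition number. Thiede, Van Koten, and Weare \cite{thiede} refined this using hitting probabilities of the given chain. For networks, Guha \cite[Sec.~7.4]{guha} gives a pointwise bound that involves the effective resistance to the boundary, and a bound on hitting laws from the spanning-forest formula. To our knowledge, the best bound that is uniform in the weights was of order $n\eps$. Thm.~\ref{thm:main} lowers this to $n^{1/3}\eps$ for perturbations that keep $\K$ symmetric.

\section{Sharpness and Examples}
\label{sec:sharp}

The cube root already appears for the simplest NLM denoiser, which has single-pixel patches and a $3\times3$ window.

\begin{theorem}
\label{thm:nlm}
There is an absolute constant $c>0$ with the following property. Let $\lambda,\eps>0$, let $w\geqslant1$ be an integer, and consider images with $n=(2w+1)\times(w^2+1)$ pixels. There exist a mask, data $\b\in[0,1]^n$, a bandwidth, and two guides in $[0,1]^n$ whose NLM kernels $\K,\K'$ (with $q=1$ and a $3\times3$ window) satisfy
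\[
\|\del\|_\infty\leqslant\eps\qquad\text{and}\qquad\|\x^*(\K)-\x^*(\K')\|_\infty\geqslant c\,\min\{1,\ \eps n^{1/3}\}.
\]
The same inequalities hold for a pair of symmetric denoisers with a $3\times3$ window.
\end{theorem}

Take $\eps=n^{-1/3}$. At most $5n$ entries of $\del$ are nonzero, so $\|\del\|_p\to0$ as $n\to\infty$ for every $p>3$, while the reconstructions stay at least $c$ apart. Hence, for $\lambda>1/2$, \emph{a bound $C\|\del\|_p$ with $C$ depending only on $\lambda$ and $p$ holds if and only if $p\leqslant3$.}

The norm in \eqref{eq:main} is also optimal when the errors have unequal sizes.

\begin{theorem}
\label{thm:profile}
There is an absolute constant $c>0$ with the following property. Let $\lambda>0$, $n\geqslant30$, and $a_1\geqslant a_2\geqslant\cdots\geqslant0$ with $a_1>0$. For every sufficiently small $\eps>0$, there exist a mask, data $\b\in[0,1]^n$, and $\K,\K'\in\cK_n$ such that
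\[
\delta_{(k)}\leqslant\eps a_k\ \text{ for all }k\qquad\text{and}\qquad\|\x^*(\K)-\x^*(\K')\|_\infty\geqslant c\,\eps\,\|\boldsymbol a\|_{3,2n}.
\]
\end{theorem}

Both constructions are reversible versions of the counter that detects a biased coin by tallying heads. The exponent $1/3$ also occurs in that problem, as the threshold for the width of branching programs found by Braverman, Garg, and Zamir \cite{bgz}. Those programs are layered and acyclic, whereas Thm.~\ref{thm:network} covers arbitrary networks. Our extremal denoisers have very small $\mu$, so a bound that uses $\mu$ may be better on a well-conditioned instance.

We close with two examples in which the conclusion of Thm.~\ref{thm:main} fails. Both use $\lambda=1$.

\textbf{Nonsymmetric errors}. Take pixels $-N,\dots,N$, and observe the values $0$ and $1$ at the left and right ends. Let $\W$ be the symmetric denoiser with weight $1/4$ between neighbors. In each unobserved row, change the right and left weights to $(1+\eps)/4$ and $(1-\eps)/4$, keeping $\D=\I$. Then \eqref{eq:system} is the gambler's ruin equation. The central pixel moves from $1/2$ to $\rho^N/(1+\rho^N)$, where $\rho=(1+\eps)/(1-\eps)$. This change is of order $\min\{1,n\eps\}$. Thus the gain from $n$ to $n^{1/3}$ requires the errors to respect the symmetry of $\K$.

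\textbf{Superresolution}. Let $\A$ average over disjoint $2\times2$ blocks $Q_+,Q_-,Q_1,\dots,Q_N$, so that $n=4N+8$. Let the data be $\pm1$ on $Q_\pm$ and $0$ on the other blocks. Choose pixels $o_0\in Q_+$ and $o_j\in Q_j$. Join each pixel of $Q_+$ to each pixel of $Q_-$ with weight $(1+\eps)/24$, where $0\leqslant\eps\leqslant1$. Join $o_{j-1}$ to the three pixels of $Q_j\setminus\{o_j\}$ with weight $1/24$. If $\Lm$ is the Laplacian of this graph, then $\W=\I-\Lm$ is symmetric, stochastic, and strictly diagonally dominant.

A vector in $\mathcal{N}(\A)\cap\fix(\W)$ vanishes on $Q_\pm$, and then on $Q_1,Q_2,\dots$ in turn. So \eqref{eq:system} is nonsingular. Substitution shows that its solution is
\[
y=\pm\alpha\ \text{ on }Q_\pm,\qquad y=(-3)^{j-1}\alpha\ \text{ on }Q_j\setminus\{o_j\},\qquad y_{o_j}=(-3)^j\alpha,\qquad\text{where }\alpha=\frac1{2+\eps},
\]
and that $\x^*=\y$ on $Q_1,\dots,Q_N$. Compared with $\eps=0$, the relative errors are at most $\eps$, yet pixel $o_N$ moves by at least $3^N\eps/6$. Mixing both denoisers with a small enough multiple of $\one\one^\top/n$ makes them irreducible and preserves this growth. Hence the restriction to inpainting cannot be dropped.

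\section{Conclusion}

Strong convexity makes the PnP reconstruction a well-defined function of the kernel. For inpainting, we found the worst-case sensitivity of this function. It is the $\ell^3$ norm of the $2n$ largest relative errors, which is of order $\eps n^{1/3}$ for errors of equal size $\eps$. The upper bound needs no estimate of the strong convexity index. For superresolution, the sensitivity can be exponential in $n$. We have not determined the corresponding growth for deblurring, or for inpainting with $\lambda\leqslant1/2$.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Inequality \eqref{eq:main2} follows from \eqref{eq:main}, because $16^{-1/3}+3/2<2$ and $16^{-1/3}(2n)^{1/3}=n^{1/3}/2$. To prove \eqref{eq:main}, we may assume that $\eps:=\|\del\|_\infty$ is finite. The segment $(1-t)\K+t\K'$, $0\leqslant t\leqslant1$, lies in $\cK_n$ and satisfies
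\begin{equation}
\label{eq:path}
|\dot K_{ij}|\leqslant\delta_{ij}K_{ij}
\end{equation}
at each of its points. It thus suffices to bound $\|\dot\x\|_\infty$ at one point of a smooth path that satisfies \eqref{eq:path}. Here $\x=\W\y$, and $\y$ solves \eqref{eq:system}.

Let $\G=\diag(\gamma_i)$, where $\gamma_i=1/(\lambda d_i)$ on $\Omega$ and $\gamma_i=0$ elsewhere. Then \eqref{eq:fixed} reads
\begin{equation}
\label{eq:y}
\y=(\I-\G)\x+\G\b,\qquad\x=\W\y.
\end{equation}
Put $\theta=\max\{0,\lambda^{-1}-1\}<1$ and $\omega=(1+\theta)/(1-\theta)$. Then $\gamma_i\leqslant1+\theta$ and $C_\lambda=\omega/(1-\theta)$.

\emph{Step 1: the network.} Join distinct pixels $i,j$ with conductance $K_{ij}$. To each pixel with $0<\gamma_i<1$, attach a new node $i'$ with conductance $c_{ii'}=d_i\gamma_i/(1-\gamma_i)$. Let $V$ consist of the pixels with $\gamma_i<1$. Let $B$ consist of the other pixels and the new nodes. This network is connected, $B$ is nonempty, and $|V|\leqslant n$.

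Suppose that $\vv,\ff,\bet\in\mathbb{R}^n$ satisfy
\begin{equation}
\label{eq:template}
\vv=(\I-\G)\big(\W\vv+\D^{-1}\ff\big)+\G\bet,
\end{equation}
and extend $\vv$ by setting $v_{i'}=\beta_i$. Then $\cL v=f$ on $V$. To see this, multiply row $i\in V$ by $d_i/(1-\gamma_i)=d_i+c_{ii'}$, where $c_{ii'}=0$ for unobserved $i$. The result is $(\Lm\vv)_i+c_{ii'}(v_i-\beta_i)=f_i$.

\emph{Step 2: the range of $\y$.} By \eqref{eq:y}, $\y$ satisfies \eqref{eq:template} with $\ff=\mathbf{0}$ and $\bet=\b$. Its extension is therefore harmonic. Let $M$ be the maximum of $|y-\frac12|$ over all nodes; it is attained on $B$. At a new node, $|y_{i'}-\frac12|\leqslant\frac12$. At a pixel $i\in B$, \eqref{eq:y} gives $|y_i-\frac12|\leqslant\theta M+(1+\theta)/2$, since $\W$ is stochastic. Hence $M\leqslant\omega/2$. So $\x$ and the extension of $\y$ take their values in one interval of length $\omega$.

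\emph{Step 3: the derivative.} Now let $\bet=-\D^{-1}\dot\D(\y-\x)$. By \eqref{eq:path} and Step 2, $\|\bet\|_\infty\leqslant\eps\omega$. From $\W=\I-\D^{-1}\Lm$ and $\G(\b-\x)=\y-\x$, we obtain
\[
\dot\W\y=-\D^{-1}\dot\Lm\y-\bet,\qquad\dot\G(\b-\x)=\bet.
\]
Differentiating \eqref{eq:y} therefore gives
\begin{equation}
\label{eq:ydot}
\dot\y=(\I-\G)\dot\x+\bet=(\I-\G)\big(\W\dot\y-\D^{-1}\dot\Lm\y\big)+\G\bet.
\end{equation}
By Step 1, the extension of $\dot\y$ by $\bet$ satisfies $\cL\dot y=-\dot\Lm\y$ on $V$. By the first equality in \eqref{eq:ydot}, its values on $B$ are at most $\theta\|\dot\x\|_\infty+\eps\omega$ in absolute value.

Write $\dot y=v+w$, where $w$ is harmonic and $v=0$ on $B$. The maximum principle gives $\|w\|_\infty\leqslant\theta\|\dot\x\|_\infty+\eps\omega$. For $k\in V$, let $g$ be the Green function with pole $k$. Since $v$ and $g$ both vanish on $B$,
\[
v_k=\sum_{i\in V}g_i(\cL v)_i=-\sum_{i\in V}g_i(\dot\Lm\y)_i=-\sum_{i<j}\dot K_{ij}\,(g_i-g_j)(y_i-y_j),
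\]
where the last sum is over pairs of pixels. Apply Lemma~\ref{lem:lp} to $u=\frac12+(y-\frac12)/\omega$, with $\delta_e=0$ on the new edges. Together with \eqref{eq:path}, it gives $|v_k|\leqslant16^{-1/3}\,\omega\,\|\del\|_{3,2n}$.

\emph{Step 4: conclusion.} The mean absolute deviation of a distribution on an interval of length $\omega$ is at most $\omega/2$. Hence
\[
|(\dot\W\y)_i|=\Big|\frac1{d_i}\sum_j\dot K_{ij}(y_j-x_i)\Big|\leqslant\eps\sum_jW_{ij}|y_j-x_i|\leqslant\frac{\eps\omega}2.
\]
Since $\dot\x=\W\dot\y+\dot\W\y$, we conclude that
\[
\|\dot\x\|_\infty\leqslant16^{-1/3}\,\omega\,\|\del\|_{3,2n}+\theta\|\dot\x\|_\infty+\frac32\,\eps\omega.
\]
Solving for $\|\dot\x\|_\infty$ and integrating along the path gives \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:nlm}}

We first show that PnP can imitate any network.

\begin{lemma}
\label{lem:limit}
Consider a network on the pixels with conductances $c_{ij}$ and boundary $\Omega$, in which every pixel is connected to $\Omega$. Let $\K_R\in\cK_n$ and $\eta_R>0$ satisfy $\K_R\to\I$ and $(\K_R)_{ij}/\eta_R\to c_{ij}$ for $i\neq j$, as $R\to\infty$. Then, for every $\lambda>0$, $\x^*(\K_R)$ converges to the harmonic function that equals $\b$ on $\Omega$.
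\end{lemma}

\begin{proof}
Divide the unobserved rows of \eqref{eq:system} by $\lambda\eta_R$. They converge to the equations $(\cL y)_i=0$, while the observed rows converge to $y_i=b_i$. The limiting system is nonsingular, so $\y$ converges to its solution. As $\W\to\I$, so does $\W\y$.
\end{proof}

Index the pixels by $(s,t)$, with $|s|\leqslant w$ and $0\leqslant t\leqslant w^2$. Observe those with $|s|=w$ or $t=w^2$, and let $b_{(s,t)}=(s+w)/(2w)$. For $0\leqslant\sigma\leqslant1/(8w)$, join $(s,t)$ to $(s\pm1,t+1)$ with conductance $2^t\ee^{\pm\sigma}$. Let $u^\sigma$ be the harmonic extension of the data.

Run the random walk of this network from $(0,0)$ until the time $\tau$ at which it hits $\Omega$. Put $a=\tanh\sigma$. At an unobserved pixel, the increment of $M=s-at$ has mean zero and variance $1-a^2$, both given that $t$ increases and given that $t$ decreases. So $M$ is a martingale. Moreover, $t$ increases with probability at least $2/3$, so its drift is at least $1/3$. Optional stopping gives
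\[
\mathbb{E}\,s_\tau=a\,\mathbb{E}\,t_\tau,\qquad\mathbb{E}\,M_\tau^2\leqslant\mathbb{E}\,\tau\leqslant3\,\mathbb{E}\,t_\tau.
\]
If $t_\tau<w^2$, then $|s_\tau|=w$, and so $|M_\tau|\geqslant w-aw^2\geqslant w/2$. Thus $4M_\tau^2+t_\tau\geqslant w^2$ in all cases, which gives $\mathbb{E}\,t_\tau\geqslant w^2/13$. Since $u^0_{(0,0)}=1/2$,
\begin{equation}
\label{eq:gap}
u^\sigma_{(0,0)}-u^0_{(0,0)}=\frac{\mathbb{E}\,s_\tau}{2w}\geqslant\frac{w\tanh\sigma}{26}.
\end{equation}
Choose $\sigma=\frac18\min\{\eps,1/w\}$. As $n\leqslant6w^3$, the right side of \eqref{eq:gap} is at least an absolute constant times $\min\{1,\eps n^{1/3}\}$.

It remains to realize the two networks with NLM. For large $R$, define $Z_0=0$ and $Z_{t+1}=Z_t+\sqrt{R-t\log2}$. Let $\chi(s,t)\in\{0,1\}$ be the parity of $s+t$. Take $h=1$ and the guides $\z^0$ and $\z^\sigma$, where
\[
z^\sigma_{(s,t)}=Z_t+3\sqrt R\,\chi(s,t)-\frac{\sigma s}{2\sqrt R}.
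\]
A common affine rescaling of the two guides, with $h$ scaled accordingly, places them in $[0,1]^n$ without changing the kernels. The hat function equals $1/4$ at diagonal neighbors and $1/2$ at the other neighbors. As $R\to\infty$, the weight between $(s,t)$ and each of its neighbors is as follows.
\begin{itemize}
\item For $(s\pm1,t+1)$, it is $\frac14\ee^{-R}\,2^t\ee^{\pm\sigma}(1+o(1))$.
\item For $(s,t+1)$, it is at most $\ee^{-3R}$ and does not depend on $\sigma$.
\item For $(s+1,t)$, it is $\frac12\ee^{-9R}\,\ee^{\pm3\sigma}(1+o(1))$, with the sign determined by the parity.
\end{itemize}
Let $\K=\K(\z^0)$ and $\K'=\K(\z^\sigma)$. Then $\|\del\|_\infty\leqslant\ee^{3\sigma}-1+o(1)$, which is less than $\eps$ for large $R$. Lemma~\ref{lem:limit} applies to both kernels with $\eta_R=\ee^{-R}/4$, and the claim follows from \eqref{eq:gap}.

For the symmetric case, use $\I-\Lm$ and $\I-\Lm'$. These have the same off-diagonal entries as $\K$ and $\K'$. They tend to $\I$, so they lie in $\cK_n$ for large $R$, and the relative errors on their diagonals tend to zero. The same argument applies. \qed

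\subsection{Proof of Theorem~\ref{thm:profile}}

Let $m=\lfloor n/30\rfloor\geqslant n/60$, and scale $\boldsymbol a$ so that $\sum_{k\leqslant m}a_k^3=1$. Then $\|\boldsymbol a\|_{3,2n}^3\leqslant2n/m\leqslant120$. It thus suffices to move one pixel by an absolute constant times $\eps$.

Let $J$ be the largest integer with $2^J\leqslant(2m)^{1/3}$. For $0\leqslant j\leqslant J$, put
\[
G_j=\{k\leqslant m:\ 2^{-j-1}<a_k\leqslant2^{-j}\},\qquad m_j=|G_j|.
\]
The remaining indices $k\leqslant m$ have $a_k^3<1/(2m)$. Hence $\sum_j\sum_{k\in G_j}a_k^3\geqslant1/2$.

\emph{Step 1: a layered chain.} We form layers $t=0,\dots,T$, where layer $t$ is the grid $\Delta_t\mathbb{Z}\cap[0,1]$. The first spacing is $\Delta_0=1/2$. It is followed, for $j=0,\dots,J$ in turn, by $T_j=1+\lceil m_j2^{-j-1}\rceil$ layers of spacing $2^{-j-2}$. The number of nodes is at most
\[
3+\sum_{j=0}^J5\cdot2^j\,(2+m_j2^{-j-1})\leqslant20\,(2m)^{1/3}+\frac52\,m\leqslant n.
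\]
Also,
\[
\sum_{t\geqslant1}\Delta_t^2\leqslant\sum_{j=0}^J(2+m_j2^{-j-1})\,4^{-j-2}\leqslant\frac16+\frac14\sum_{k\leqslant m}a_k^3<\frac12.
\]
The chain starts at position $1/2$ in layer $0$. From position $p$ in layer $t$, it moves to $p+\Delta_{t+1}$, $p$, or $p-\Delta_{t+1}$ in layer $t+1$, with probabilities proportional to the weights $1,2,1$. It stops when $p\in\{0,1\}$ or $t=T$. Its expected final position is $1/2$.

Let $\rho_t(p)$ be the probability of visiting the grid point $p\in(0,1)$ in layer $t$. We claim that
\[
\rho_t(p)\geqslant2\Delta_t\sin(\pi p)\prod_{l=1}^t\cos(\pi\Delta_l).
\]
This holds for $t=0$. One step of the chain maps the function $\Delta_t\sin(\pi p)$ to $\Delta_{t+1}\sin(\pi p)$ times a factor. If the spacing is unchanged, the factor is $(1+\cos\pi\Delta_{t+1})/2$. If the spacing is halved, it is $1$ at old grid points and $\cos\pi\Delta_{t+1}$ at new ones. Each factor is at least $\cos\pi\Delta_{t+1}$, so the claim follows by induction. Since $\cos\pi\Delta\geqslant\ee^{-6\Delta^2}$ for $0\leqslant\Delta\leqslant1/4$, we get
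\begin{equation}
\label{eq:visit}
\rho_t(p)\geqslant\ee^{-3}\Delta_t\qquad\text{for }p\in[1/4,3/4].
\end{equation}

\emph{Step 2: the perturbation.} The first $T_j-1$ layers of spacing $\Delta=2^{-j-2}$ contain at least $m_j$ nodes in $[1/4,3/4]$. Assign a different one of these nodes to each $k\in G_j$, and multiply the weight of its move to $p+\Delta$ by $1+\eps a_k$. The drift at this node becomes $\Delta\eps a_k/(4+\eps a_k)$, and $\Delta\geqslant a_k/4$.

The expected final position increases by the sum of these drifts, weighted by the perturbed visit probabilities. These probabilities tend to $\rho_t(p)$ as $\eps\to0$. By \eqref{eq:visit}, the increase is at least
\[
(1-o(1))\,\frac{\ee^{-3}\eps}{64}\sum_j\sum_{k\in G_j}a_k^3\geqslant(1-o(1))\,\frac{\ee^{-3}\eps}{128}.
\]

\emph{Step 3: the kernels.} Fix a sufficiently small $\eps$. Regard the nodes as pixels, and observe the stopping nodes, with data equal to their positions. Add further observed pixels, with data $0$, to reach $n$ pixels. Join all observed pixels to one another with unit conductances. For each move out of layer $t$, insert an edge whose conductance is $H^t$ times the weight of the move. This gives one connected network for each of the two chains.

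Divide the harmonic equations in layer $t$ by $H^t$, and let $H\to\infty$. They converge to the triangular, nonsingular system for the expected final position of the corresponding chain. So, for large $H$, the two harmonic extensions differ at the starting node by at least half the amount found in Step 2.

Finally, let $\mathbf{C}$ and $\mathbf{C}'$ be the two conductance matrices, and put $\K=\I+\eta\mathbf{C}$ and $\K'=\I+\eta\mathbf{C}'$. For small $\eta>0$, these lie in $\cK_n$. Their nonzero relative errors are the numbers $\eps a_k$ for $k\in\bigcup_jG_j$, so $\delta_{(k)}\leqslant\eps a_k$ for all $k$. Letting $\eta\to0$ in Lemma~\ref{lem:limit} completes the proof. \qed

\end{document}
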